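# Sharp dimension thresholds for recovering specific components after tensor factor adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor factor adjustment deletes a Tucker subspace of ranks $r_1,\dots,r_D$ from a $p_1\times\dots\times p_D$ array, and with it part of the class-specific component. This paper determines how complex that component can be before the loss becomes irreversible. The threshold is $s_*=\prod_d(p_d-r_d+1)-1$. Suppose first that the loadings and the law of the specific component are known. If the law has Hausdorff dimension below $s_*$, recovery is exact for almost all loadings. At dimension $s_*$, there are two separable classes that adjustment makes almost indistinguishable for all loadings. With uniformly random loadings, fixed dimensions and Gaussian white noise of level $\sigma$, the sharp recovery rate for $N$ templates is $\sigma N^{1/s_*}$. A companion bound on a geometric-mean risk holds for all dimensions and ranks. When the loadings and the law are unknown, a second sharp threshold, $\prod_dp_d/\max_dp_d$, governs local identification of almost all loadings. Below both thresholds, a restoration procedure is consistent for fixed dimensions and sufficiently strong independent Gaussian or uniform factors.

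**KEYWORDS**

factor adjustment, Hausdorff dimension, image classification, lower bound, tensor factor model

## 1 | INTRODUCTION

Images and other multiway arrays often share a few strong patterns along each mode, and Tucker factor models describe them with few parameters. Theory for these models concentrates on loadings, factors and common components (Barigozzi et al., 2023; Chen et al., 2022). Optimal classification has also been studied when the latent factors carry the label (Bing & Wegkamp, 2023).

Li et al. (2024) reverse these roles. In their chest X-ray application, the Tucker component is a nuisance, and the diagnosis lies in the remaining specific component. They project out the estimated Tucker subspace and classify the residual. They state a squared error of $O_p(1/n+\sum_d1/p_d)$ for the specific component when the ranks are fixed and $\sum_dp_d^2<\prod_dp_d$, a condition that excludes matrices. Their experiments suggest that the residual is about as useful as the specific component itself. However, even the true projection deletes part of that component. For uncorrelated, centred pixels of unit variance, the deleted part has mean squared norm $\prod_dr_d$. Better loading estimates cannot remove this error. The deleted part would have to be inferred from what remains.

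For an unstructured subspace, this is the problem of lossless analogue compression (Alberti et al., 2019; Wu & Verdú, 2010). Barański et al. (2020) prove that almost every projection of rank $k$ is almost surely injective under a law carried by a set of zero $k$-dimensional Hausdorff measure. Barański et al. (2023) study the stability of the inverse, and Tasso (2025) links noninjectivity to absolute continuity of the projected law. These theorems do not cover Tucker subspaces, which form a null set among all subspaces. The usual proof shows that no other point of the carrying set has the same projection as a typical point. For Tucker subspaces, that stronger property already fails at dimension $\sum_d(p_d-r_d)$; see Section 4. Results for restricted families of projections, such as Gan et al. (2024), concern preservation of dimension, which does not imply recovery.

In this paper, we show that the threshold for recovery is the product

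$$s_*=\prod_{d=1}^D(p_d-r_d+1)-1 .$$

The number $s_*+1$ is the classical minimum distance of a product of maximum distance separable codes (MacWilliams & Sloane, 1977), and that fact underlies our counterexample. The main result is that no law, however nonlinear or fractal, fails at a smaller dimension for a positive fraction of loadings. The same number determines the sharp sensitivity to white noise. We then find a second threshold for identifying unknown loadings and give a consistent procedure below both thresholds.

### 1.1 | Notations and definitions

Let $D\ge2$ and $1\le r_d<p_d$. Put $p_\pi=\prod_dp_d$, $r_\pi=\prod_dr_d$ and $s_0=p_\pi/\max_dp_d$. We write $\times_d$ for the mode-$d$ product and $\|\cdot\|$ for the Euclidean or Frobenius norm. Mutual information $I$ and differential entropy $h$ are measured in nats.

**Tucker space:** A Tucker space is $V=V_1\otimes\dots\otimes V_D$, where $V_d\subset\mathbb R^{p_d}$ has dimension $r_d$. Its orthogonal projector is $\Pi$, and $V_{-d}=\bigotimes_{m\ne d}V_m$.

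**Uniform loadings:** A random $V$ is uniform if the $V_d$ are independent with rotation invariant laws. "Almost every $V$" refers to this distribution.

**Thin law:** A law is $s$-thin if it is carried by a Borel set of zero $s$-dimensional Hausdorff measure. Hausdorff dimension below $s$ is sufficient.

## 2 | RECOVERY IN THE AUGMENTED TENSOR FACTOR MODEL

### 2.1 | Model setup

In the model of Li et al. (2024), an observation from the pooled classes is

$$\mathcal X=\mathcal P+\mathcal S,\qquad \mathcal P=\mathcal G\times_1\boldsymbol U_1\times_2\dots\times_D\boldsymbol U_D,\qquad \boldsymbol U_d^{\mathsf T}\boldsymbol U_d=p_d\boldsymbol I_{r_d}.$$

The law of the specific component $\mathcal S$ is the mixture of the class laws. Let $V_d$ be the column space of $\boldsymbol U_d$, so that $\mathcal P\in V$. Adjustment with the true loadings returns

$$\mathcal R=\mathcal X-\Pi\mathcal X=\mathcal S-\Pi\mathcal S .$$

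In Section 2.2, estimators and classifiers are functions of $\mathcal R$ that may depend on $V$ and on the class laws. The lower bounds therefore also apply to rules that learn these quantities from an independent training sample.

For the results with noise, we follow the synthetic design of Li et al. (2024) and take

$$\mathcal S=\mathcal M+\sigma\mathcal W. \tag{1}$$

Here $\sigma>0$, $E\|\mathcal M\|^2<\infty$, the entries of $\mathcal W$ are i.i.d. standard Gaussian, $V$ is uniform, and $\mathcal M,\mathcal W,V$ are independent.

### 2.2 | Theoretical results

Technical lemmas and proofs are collected in Appendices A and B.

**Theorem 1 Threshold for exact recovery.**

*(a) Suppose the law of $\mathcal S$ is $s_*$-thin. For almost every $V$, there is a Borel map $\psi$ with $\psi(\mathcal R)=\mathcal S$ almost surely. In particular, $\mathcal R$ and $\mathcal S$ give the same Bayes classification error.*

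*(b) For every $\epsilon>0$, there are two equally likely classes, uniform on disjoint spheres of dimension $s_*$, with the following property. For every $V$, every classifier based on $\mathcal R$ errs with probability at least $1/2-\epsilon$, and every estimator based on $\mathcal R$ differs from $\mathcal S$ with probability at least $1/2$.*

Part (a) covers lesions on fewer than $s_*$ pixels, with unknown positions and arbitrary intensities. It also covers every Lipschitz family of patterns with fewer than $s_*$ parameters. The threshold is strictly smaller than the number $p_\pi-r_\pi$ of retained coordinates unless all ranks equal one.

Using the raw image does not avoid part (b) when the pervasive noise is strong. Suppose $\mathcal G$ has i.i.d. $N(0,\beta^2)$ entries and is independent of $\mathcal S$ and the label. Given $\mathcal S$, the total variation distance between $\mathcal X$ and $\mathcal R+\mathcal P$ is at most $\|\mathcal S\|/\beta$. Our spheres have radii at most two, so both bounds hold for rules based on $\mathcal X$ after subtracting $2/\beta$.

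**Theorem 2 Convergence of specific components.** *Fix the dimensions and ranks. In model (1), consider all laws under which $\mathcal M$ lies within distance $\sigma$ of a set of at most $N$ templates.*

*(a) Uniformly over these laws, $\sigma$ and $N$,*

$$\|E(\mathcal S\mid\mathcal R,V)-\mathcal S\|=O_p\big(\sigma N^{1/s_*}\big).$$

*(b) There is $c>0$, depending only on $s_*$, such that for every $\sigma$ and $N$ one of these laws satisfies $P(\|\hat{\mathcal S}-\mathcal S\|\ge c\sigma N^{1/s_*})\ge1/4$ for every estimator $\hat{\mathcal S}$.*

If the patterns can be covered by $O(\sigma^{-s})$ balls of radius $\sigma$, Theorem 2 gives the rate $\sigma^{1-s/s_*}$. For unstructured projections of rank $k$, the corresponding critical Hölder exponent is $1-s/k$ (Barański et al., 2023).

To let the dimensions and ranks grow, define for $\kappa\ge0$

$$\operatorname{Risk}(\kappa)=\sup_{I(\mathcal M;\mathcal S)\le\kappa s_*}\ \inf_{\hat{\mathcal S}}\ \exp E\log E\big(\|\hat{\mathcal S}-\mathcal S\|\,\big|\,\mathcal R,V\big),$$

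where the supremum is over laws of $\mathcal M$ in model (1). We use a geometric mean because a rare but very complex pattern costs little information and can dominate the moments of the error.

**Theorem 3 Bounds for all dimensions.** *For all dimensions, ranks and $\kappa\ge0$,*

$$\frac{\sigma e^\kappa}{48}\le\operatorname{Risk}(\kappa)\le2^{D+1}\sigma\sqrt{r_\pi}\,e^\kappa .$$

*If $r_d\le p_d/2$ for every $d$, then also*

$$\operatorname{Risk}(\kappa)\ge\frac{e^{-2D}}{48(1+\kappa)^{D/2}}\,\sigma\sqrt{r_\pi}\,e^\kappa .$$

The deleted white noise has size $\sigma\sqrt{r_\pi}$. Theorem 3 shows that the worst pattern amplifies this error by $e^\kappa$. For fixed $D$, this is sharp up to constants when the ranks are bounded, and up to a power of $1+\kappa$ whenever $r_d\le p_d/2$.

### 2.3 | Identification of loadings

Suppose now that only the law of $\mathcal X$ and the ranks are known. Call a Tucker space $V'$ *admissible* if $\mathcal X$ has the law of $\mathcal P'+\mathcal S'$, where the summands are independent and $\mathcal P'$ has a density on $V'$. No other restriction is placed on $\mathcal S'$.

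**Theorem 4 Threshold for local identification.**

*(a) Suppose the law of $\mathcal S$ is $s_0$-thin. For almost every $V$, there is $\eta>0$, depending only on $V$ and the law of $\mathcal S$, such that no Tucker space with $0<\|\Pi'-\Pi\|<\eta$ is admissible.*

*(b) Let $\mathcal G$ have i.i.d. $N(0,\beta^2)$ entries, independent of $\mathcal S$. There is a Gaussian law of dimension $s_0$ for $\mathcal S$ such that, for almost every $V$ and every $\beta>0$, other admissible spaces accumulate at $V$. Their specific components are also Gaussian of dimension $s_0$.*

Part (a) needs no weak correlation assumption and holds in fixed dimensions. Since $\eta$ does not depend on the factor strength, principal component analysis (PCA) locates the relevant neighbourhood once the factors are strong.

## 3 | FACTOR ADJUSTMENT WITH RESTORATION

Let $\mathcal X_1,\dots,\mathcal X_n$ be the pooled training sample and $\mathcal X_0$ a test image. The following procedure uses neither the true loadings nor the class laws.

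**Training phase**

1. Estimate each $V_d$ by the leading $r_d$ eigenvectors of $n^{-1}\sum_i\mathcal X_i^{(d)}\mathcal X_i^{(d)\mathsf T}$, where $\mathcal X_i^{(d)}$ is the mode-$d$ unfolding, as in Li et al. (2024). Denote the resulting Tucker projector by $\tilde\Pi$.
2. Form the Gaussian kernel density estimate $\hat f$ of the sample with bandwidth $\delta_n=1/\log n$.
3. Retain the Tucker spaces $V'$ satisfying $\|\hat f(\cdot+v)-\hat f\|_{L^1}\le\|v\|+\delta_n$ for all $v\in V'$. Let $\hat\Pi$ be a retained projector nearest to $\tilde\Pi$, or $\tilde\Pi$ if none is retained.

**Testing phase**

1. Compute $\hat{\mathcal R}_i=\mathcal X_i-\hat\Pi\mathcal X_i$ and the weights $w_i=(1-\|\hat{\mathcal R}_i-\hat{\mathcal R}_0\|/b)_+$, where $b>0$ is a bandwidth.
2. Return $\hat{\mathcal S}_0=\sum_{i=1}^nw_i\mathcal X_i/\sum_{i=1}^nw_i$, with $0/0=0$.

The last step regresses the image on its own residual, in the spirit of half-sibling regression (Schölkopf et al., 2016) and self-supervised denoising (Batson & Royer, 2019).

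**Theorem 5 Consistency of restoration.** *Fix the dimensions and the known ranks, and let $(\mathcal G_i,\mathcal S_i)$, $i\ge0$, be i.i.d. Suppose the law of $\mathcal S$ is $\min(s_*,s_0)$-thin with finite second moment. Suppose $\mathcal G$ is independent of $\mathcal S$, with i.i.d. entries that are either $N(0,\beta^2)$ or uniform on $[-\beta,\beta]$. For almost every $V$, there is $\beta_0$, depending on $V$ and the law of $\mathcal S$, such that for all $\beta\ge\beta_0$ and $\epsilon>0$,*

$$\lim_{b\to0}\ \limsup_{n\to\infty}P\big(\|\hat{\mathcal S}_0-\mathcal S_0\|>\epsilon\big)=0 .$$

The ordinary residual keeps the error $\|\Pi\mathcal S_0\|$ even with the true loadings. Theorem 5 shows that this error can be removed using the observed images alone.

## 4 | SYNTHETIC EXAMPLES

The lower bounds use two constructions.

**Spheres in a box:** Choose integers $1\le a_d\le r_d$. Let $L$ be the space of tensors supported on the first $p_d-r_d+a_d$ indices of each mode. In mode $d$, these coordinates span a space that meets $V_d$ in dimension at least $a_d$. Hence

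$$\dim L=\prod_d(p_d-r_d+a_d),\qquad \dim(L\cap V)\ge\prod_da_d\quad\text{for every }V. \tag{2}$$

We use uniform laws on centred spheres of $L$. When all $a_d=1$, we call $L$ the *minimal box*, and its spheres have dimension $s_*$.

The unit rank-one tensors in the minimal box form a set of dimension $\sum_d(p_d-r_d)$ that meets every $V$. Thus, some member of this small set always has the same residual as the zero image. This is the obstacle to the usual proof mentioned in Section 1.

**One noisy slice:** Relabel the modes so that $p_1$ is largest. Let $\mathcal S=\boldsymbol e\otimes\mathcal Z$, where $\boldsymbol e$ is the first coordinate vector and $\mathcal Z$ is a standard Gaussian tensor over the other modes. This law has dimension $s_0$. For a square image, it is a single noisy row.

Table 1 evaluates the thresholds at ranks used by Li et al. (2024). The pair $(28,30)$ is their choice for the chest X-ray data.

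**TABLE 1** Dimension counts for $128\times128$ images.

| Ranks | $\sum_d(p_d-r_d)$ | Recovery threshold $s_*$ | Retained coordinates | Identification threshold $s_0$ |
|---|---|---|---|---|
| (8, 8) | 240 | 14,640 | 16,320 | 128 |
| (28, 30) | 198 | 9,998 | 15,544 | 128 |
| (64, 64) | 128 | 4,224 | 12,288 | 128 |

## 5 | CONCLUSION AND DISCUSSION

For worst-case recovery of the specific component, generic Tucker adjustment behaves like a generic projection onto $s_*$ coordinates. This number gives both the threshold for exact recovery and the sharp exponent under white noise. Local identification of unknown loadings has its own threshold $s_0$.

Some limitations remain. The upper bounds require loadings in general position, since a specific component lying inside $V$ is always erased. The procedure in Section 3 comes with no rate and is not computationally efficient. Finding efficient restoration rules for structured pattern families, and closing the polynomial gap in Theorem 3, are left open.

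## APPENDIX A | TECHNICAL LEMMAS

For a real random variable $T$, define its *spread* given $Z$ by

$$\Delta(T\mid Z)=E(|T-T'|\mid Z)\in[0,\infty],$$

where $T'$ is a conditionally independent copy of $T$. The spread vanishes exactly when the conditional law is a point mass. It equals $2\int F(1-F)$, where $F$ is the conditional distribution function, so it is concave in that law. If $T$ is integrable and $Z'$ is a function of $Z$, two applications of Jensen's inequality give

$$E\big(|T-E(T\mid Z)|\,\big|\,Z'\big)\le E\big(\Delta(T\mid Z)\,\big|\,Z'\big)\le\Delta(T\mid Z'). \tag{A1}$$

Part (a) of the first lemma is a planar version of the link studied by Tasso (2025, Theorem 1.2). Part (b) is a form of the Blaschke–Petkantschin formula (Schneider & Weil, 2008). We prove both.

**Lemma 1.** *Let $\xi$ be a random vector in $\mathbb R^2$ and $\theta$ an independent uniform angle. Put $u_\theta=(\cos\theta,\sin\theta)$, $w_\theta=(-\sin\theta,\cos\theta)$, $T=\langle\xi,u_\theta\rangle$, $Y=\langle\xi,w_\theta\rangle$ and $\Delta=\Delta(T\mid Y,\theta)$.*

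*(a) If $\Lambda$ is Borel and every section $\{y:(y,\theta)\in\Lambda\}$ is Lebesgue null, then $P(\Delta>0,(Y,\theta)\in\Lambda)=0$.*

*(b) If $\xi$ has a density, the conditional density $f$ of $Y$ satisfies $E\{f(Y\mid\theta)\Delta\}=1/\pi$.*

*Proof.* (a) Let $\nu_\theta$ be the law of $Y$ given $\theta$, and let $J_k$ be the dyadic interval of length $2^{-k}$ containing $Y$. Fix $\epsilon>0$. Let $\alpha_k$ be the probability that two independent draws from the law of $\xi$ given $(J_k,\theta)$ are more than $\epsilon$ apart. With $\xi'$ an independent copy of $\xi$,

$$E\{\nu_\theta(J_k)\alpha_k\}=P\big(\|\xi-\xi'\|>\epsilon,\ \langle\xi',w_\theta\rangle\in J_k\big)\le2^{-k}/\epsilon,$$

because $P(|\sin\theta|\le x)\le x$. By Fatou's lemma, $\liminf_k2^k\nu_\theta(J_k)\alpha_k<\infty$ almost surely.

By martingale convergence, the law of $\xi$ given $(J_k,\theta)$ converges weakly, almost surely, to its law given $(Y,\theta)$. Pairs at distance greater than $\epsilon$ form an open set, so

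$$\liminf_k\alpha_k\ge P(|T-T'|>\epsilon\mid Y,\theta).$$

Taking $\epsilon=1,1/2,\dots$ shows that $\liminf_k2^k\nu_\theta(J_k)<\infty$ almost surely on $\{\Delta>0\}$.

Fix $\theta$, an integer $C$ and an open set $O$ containing the section of $\Lambda$. The points of that section where the lower limit is below $C$ are covered by disjoint dyadic intervals $J\subset O$ with $\nu_\theta(J)\le C|J|$. Their $\nu_\theta$-measure is at most $C|O|$, which can be made arbitrarily small. A union over $C$ proves (a).

(b) For $\theta\in[0,2\pi)$ and $t\ne t'$, the map

$$(\theta,y,t,t')\mapsto(tu_\theta+yw_\theta,\ t'u_\theta+yw_\theta)$$

covers each ordered pair of distinct points twice and has Jacobian $|t-t'|$. Integrating the density of $(\xi,\xi')$ gives $2=\iint f(y\mid\theta)^2\Delta(y,\theta)\,dy\,d\theta=2\pi E\{f(Y\mid\theta)\Delta\}$. ∎

**Random coordinates.** Let $\boldsymbol B=(\boldsymbol B_1,\dots,\boldsymbol B_D)$ consist of independent $p_d\times p_d$ matrices, independent of $\mathcal S$ and, in model (1), of $(\mathcal M,\mathcal W)$. We use either *Gaussian bases*, with i.i.d. standard Gaussian entries, or *Haar bases*, which are uniform orthogonal matrices. With $\boldsymbol b_{d,j}$ the $j$th column of $\boldsymbol B_d$, expand

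$$\mathcal S=\sum_{\boldsymbol i}Y_{\boldsymbol i}\mathcal B_{\boldsymbol i},\qquad\mathcal B_{\boldsymbol i}=\boldsymbol b_{1,i_1}\otimes\dots\otimes\boldsymbol b_{D,i_D}.$$

Let $V_d$ be the span of the first $r_d$ columns, so that $V$ is uniform. Define

$$Q_0=\prod_d\{1,\dots,r_d\},\qquad Q=\prod_d\{r_d,\dots,p_d\}.$$

These boxes share only $\boldsymbol r=(r_1,\dots,r_D)$, and $|Q|=s_*+1$. Given $\boldsymbol B$, the residual $\mathcal R$ and the coordinates outside $Q_0$ determine each other. For $\boldsymbol j\in Q$, put

$$\Delta_{\boldsymbol j}=\Delta\big(Y_{\boldsymbol j}\mid Y_{Q\setminus\{\boldsymbol j\}},\boldsymbol B\big).$$

Permuting columns shows that all $\Delta_{\boldsymbol j}$ have the same law.

List $Q\setminus\{\boldsymbol r\}$ in decreasing lexicographic order as $\boldsymbol i_1,\dots,\boldsymbol i_{s_*}$, and write $Y_*=(Y_{\boldsymbol i_1},\dots,Y_{\boldsymbol i_{s_*}})$. Obtain $\boldsymbol j_l\in Q$ by subtracting one from an entry of $\boldsymbol i_l$ that exceeds the corresponding rank. Put

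$$Z_l=\big(Y_{Q\setminus\{\boldsymbol i_l,\boldsymbol j_l\}},\boldsymbol B\big),\qquad Z_l'=\big(Y_{\boldsymbol i_1},\dots,Y_{\boldsymbol i_{l-1}},\boldsymbol B\big).$$

Since $\boldsymbol j_l$ is lexicographically smaller than $\boldsymbol i_l$, the variable $Z_l'$ is a function of $Z_l$.

**Lemma 2.** *For either type of basis and each $l$, the following hold.*

*(a) If $\Lambda$ is Borel and every section $\{y:(y,z)\in\Lambda\}$ is Lebesgue null, then $P(\Delta_{\boldsymbol j_l}>0,(Y_{\boldsymbol i_l},Z_l)\in\Lambda)=0$.*

*(b) If $\mathcal S$ has a density, then $E\{f(Y_{\boldsymbol i_l}\mid Z_l)\Delta_{\boldsymbol j_l}\}=1/\pi$.*

*Proof.* The indices $\boldsymbol i_l$ and $\boldsymbol j_l$ differ in one mode and select two columns there. Generate $\boldsymbol B$ from a copy $\boldsymbol B^0$ by rotating these columns through an independent uniform angle $\theta$. By invariance, $\boldsymbol B$ has the required law and $\theta$ is independent of $(\mathcal S,\boldsymbol B)$.

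Mark quantities computed from $\boldsymbol B^0$ by a superscript $0$. The change of basis rotates $\xi=(Y^0_{\boldsymbol j_l},Y^0_{\boldsymbol i_l})$ and transforms the other coordinates in $Q$ invertibly among themselves. Thus, $(Z_l,\theta)$ and $(Z_l^0,\theta)$ determine each other. Apply Lemma 1 conditionally on $Z_l^0$. Its conclusions are the required ones with $\theta$ added to the conditioning variables. Since $\theta$ is independent of $(\mathcal S,\boldsymbol B)$, removing it changes none of these conditional laws. ∎

The next lemma passes from ambiguity in one coordinate to simultaneous ambiguity throughout $Q$. It uses the convexity argument for counting complete multipartite hypergraphs (Erdős, 1964).

**Lemma 3.** *For Gaussian bases and every $t\ge0$,*

$$P\Big(\min_{\boldsymbol j\in Q}\Delta_{\boldsymbol j}>t\Big)\ge P(\Delta_{\boldsymbol r}>t)^{s_*+1}.$$

*Proof.* Let $A$ collect the first $r_d-1$ columns in every mode. Project each mode onto the orthogonal complement of these columns, and denote this operation by a bar. Then $\bar{\mathcal S}=\sum_{\boldsymbol j\in Q}Y_{\boldsymbol j}\bar{\mathcal B}_{\boldsymbol j}$, and the tensors $\bar{\mathcal B}_{\boldsymbol j}$ in this sum are linearly independent.

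Given $\boldsymbol B$, knowing $Y_{Q\setminus\{\boldsymbol j\}}$ is equivalent to knowing the component of $\bar{\mathcal S}$ orthogonal to $\bar{\mathcal B}_{\boldsymbol j}$. Given also this component, $Y_{\boldsymbol j}$ is a known translate of $\langle\bar{\mathcal S},\bar{\mathcal B}_{\boldsymbol j}\rangle/\|\bar{\mathcal B}_{\boldsymbol j}\|^2$. This description involves no columns other than those in $A$ and those indexed by $\boldsymbol j$. Hence one Borel function $g$ satisfies

$$1\{\Delta_{\boldsymbol j}>t\}=g(\mathcal S,A,\boldsymbol b_{1,j_1},\dots,\boldsymbol b_{D,j_D})=:g_{\boldsymbol j}$$

almost surely for all $\boldsymbol j\in Q$.

Condition on everything except $\boldsymbol b_{1,r_1},\dots,\boldsymbol b_{1,p_1}$. These columns are i.i.d., so Jensen's inequality gives

$$E\prod_{\boldsymbol j\in Q}g_{\boldsymbol j}\ge\Big(E\prod_{\boldsymbol j\in Q:\,j_1=r_1}g_{\boldsymbol j}\Big)^{p_1-r_1+1}.$$

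Repeat this step in modes $2,\dots,D$. ∎

**Lemma 4.** *If $\boldsymbol u$ is uniform on the unit sphere of $\mathbb R^m$ and $\boldsymbol A$ is a nonzero matrix with $m$ columns, then $E\log\|\boldsymbol{Au}\|\ge\log\{\|\boldsymbol A\|/(2\sqrt m)\}$.*

*Proof.* The singular value decomposition and concavity give $E\log\|\boldsymbol{Au}\|^2\ge\log\|\boldsymbol A\|^2+E\log u_1^2$. Moreover,

$$E\log u_1^2=E\log\chi_1^2-E\log\chi_m^2\ge-\gamma-\log2-\log m\ge-\log(4m),$$

where $\gamma<\log2$ is Euler's constant. ∎

## APPENDIX B | PROOFS OF THE THEOREMS

### B.1 | Proof of Theorem 1

(a) Use Gaussian bases and put $\Omega=\{\min_{\boldsymbol j\in Q}\Delta_{\boldsymbol j}>0\}$. We claim that

$$P\big(\Omega\cap\{(Y_{\boldsymbol i_1},\dots,Y_{\boldsymbol i_l},\boldsymbol B)\in\Lambda\}\big)=0 \tag{B1}$$

whenever $\Lambda$ is Borel and its section at each $\boldsymbol B$ is Lebesgue null in $\mathbb R^l$.

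Let $\Lambda'$ contain those $(y_1,\dots,y_{l-1},\boldsymbol B)$ at which the section of $\Lambda$ in $y_l$ has positive measure. This set is empty if $l=1$. Otherwise its sections are null by Fubini's theorem, so $P(\Omega\cap\{Z_l'\in\Lambda'\})=0$ by induction. Outside $\Lambda'$, Lemma 2(a) applies because $Z_l'$ is a function of $Z_l$. This proves (B1).

By inner regularity, $\mathcal S$ lies almost surely in a $\sigma$-compact set $K$ of zero $s_*$-dimensional Hausdorff measure. For each $\boldsymbol B$, the map $\mathcal S\mapsto Y_*$ is linear, so it sends $K$ to a Lebesgue null subset of $\mathbb R^{s_*}$. The pairs $(Y_*,\boldsymbol B)$ arising from $K$ therefore form a $\sigma$-compact set with null sections and probability one. By (B1), $P(\Omega)=0$. Lemma 3 now gives $\Delta_{\boldsymbol r}=0$ almost surely.

Thus, $Y_{\boldsymbol r}$ is almost surely a Borel function of $(Y_*,\boldsymbol B)$, and hence of $(\mathcal R,\boldsymbol B)$. Permuting the first $r_d$ columns preserves $V$, $\mathcal R$ and the law of $\boldsymbol B$, so the same holds for every coordinate in $Q_0$. Consequently, $\mathcal S=\Psi(\mathcal R,\boldsymbol B)$ almost surely for some Borel $\Psi$. By Fubini's theorem, $\Psi(\cdot,\boldsymbol B)$ recovers $\mathcal S$ for almost every $\boldsymbol B$. Since $V$ is uniform, (a) follows.

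(b) Let $L$ be the minimal box, and take the classes uniform on its spheres of radii $1$ and $\rho\in(1,2]$. For any $V$, (2) supplies a unit tensor $z\in L\cap V$. The residual is a function of $\mathcal S-\langle\mathcal S,z\rangle z$.

Identify $L\cap z^\perp$ isometrically with $\mathbb R^{s_*}$. In the two classes, this projection has densities $g$ and $\rho^{-s_*}g(\cdot/\rho)$, where $g$ does not depend on $z$. Dilation is continuous in $L^1$, so one choice of $\rho$ makes their total variation distance at most $2\epsilon$ for all $V$. The classification bound follows.

The reflection $x\mapsto x-2\langle x,z\rangle z$ preserves the class laws and the residual, and moves almost every point. An estimator equals $\mathcal S$ and its reflection with the same probability, which is therefore at most $1/2$. ∎

### B.2 | Proof of Theorem 2

(a) Use Gaussian bases. All stochastic bounds below depend only on the dimensions and ranks. The ratio $f(Y_{\boldsymbol i_l}\mid Z_l')/f(Y_{\boldsymbol i_l}\mid Z_l)$ has expectation at most one. Together with Lemma 2(b), Markov's inequality gives $f(Y_{\boldsymbol i_l}\mid Z_l')\Delta_{\boldsymbol j_l}=O_p(1)$. Multiplying over $l$ yields

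$$f(Y_*\mid\boldsymbol B)\Big(\min_{\boldsymbol j\in Q}\Delta_{\boldsymbol j}\Big)^{s_*}=O_p(1).$$

When $\|\mathcal W\|$ and all $\|\boldsymbol B_d^{-1}\|$ are bounded by a constant, $Y_*$ lies in a set determined by $\boldsymbol B$ of volume at most $CN\sigma^{s_*}$. The part of this set where $f<\epsilon/(N\sigma^{s_*})$ has conditional probability at most $C\epsilon$. Hence $1/f(Y_*\mid\boldsymbol B)=O_p(N\sigma^{s_*})$. It follows that $\min_{\boldsymbol j}\Delta_{\boldsymbol j}=O_p(\sigma N^{1/s_*})$, and Lemma 3 transfers this bound to $\Delta_{\boldsymbol r}$.

By (A1) and the conditional Markov inequality, $Y_{\boldsymbol r}-E(Y_{\boldsymbol r}\mid\mathcal R,\boldsymbol B)$ obeys the same bound. By symmetry, so do the errors in all coordinates of $Q_0$. The other coordinates are known. Finally, $E(\mathcal S\mid\mathcal R,\boldsymbol B)=E(\mathcal S\mid\mathcal R,V)$ and $\|\mathcal B_{\boldsymbol i}\|=O_p(1)$, which proves (a).

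(b) For $m\ge2$ and $t\ge1$, packing balls of radius $1/(2t)$ in a spherical shell shows that the unit sphere of $\mathbb R^m$ has a $1/t$-net of size at most

$$(2t+1)^m-(2t-1)^m\le2m(3t)^{m-1}\le(12t)^{m-1}. \tag{B2}$$

Put $t=N^{1/s_*}/12$, and let $\mathcal M$ be uniform on the sphere of radius $t\sigma$ in the minimal box. This law is allowed by (B2) if $t\ge1$. If $t<1$, the single template $0$ suffices.

Fix $V$ and a unit tensor $z\in L\cap V$. The reflection from Section B.1 preserves the law of $\mathcal S$ and the residual. By the triangle inequality,

$$P(\|\hat{\mathcal S}-\mathcal S\|\ge x)\ge\tfrac12P(|\langle\mathcal S,z\rangle|\ge x).$$

Since $\dim L\ge4$, the density of $\langle\mathcal M,z\rangle/(t\sigma)$ is bounded by a constant $C$ depending only on $s_*$. Adding independent noise preserves this bound. Take $x=t\sigma/(4C)$. ∎

### B.3 | Proof of Theorem 3

*Upper bound.* Use Haar bases. The coordinates $Y_{\boldsymbol i}$ then contain independent $N(0,\sigma^2)$ noise and have finite second moments, so the entropies and expected log spreads below are finite. Lemma 2(b) and Jensen's inequality give

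$$E\log(\pi\Delta_{\boldsymbol r})=E\log(\pi\Delta_{\boldsymbol j_l})\le h(Y_{\boldsymbol i_l}\mid Z_l)\le h(Y_{\boldsymbol i_l}\mid Z_l').$$

Summing over $l$ and using the chain rule and data processing, we obtain

$$s_*E\log(\pi\Delta_{\boldsymbol r})\le h(Y_*\mid\boldsymbol B)\le I(\mathcal M;\mathcal S)+\frac{s_*}2\log(2\pi e\sigma^2).$$

As $\sqrt{2e/\pi}<2$, this implies $E\log\Delta_{\boldsymbol r}\le\kappa+\log(2\sigma)$.

Let $\mathcal E=\mathcal S-E(\mathcal S\mid\mathcal R,V)$, which lies in $V$. Define

$$\lambda=E(\|\mathcal E\|\mid\mathcal R,V),\qquad\Gamma=E\big(|\langle\mathcal E,\mathcal B_{\boldsymbol r}\rangle|\,\big|\,\mathcal R,\boldsymbol B\big).$$

By (A1), $E(\Gamma\mid Y_*,\boldsymbol B)\le\Delta_{\boldsymbol r}$. Hence $E\log\Gamma\le\kappa+\log(2\sigma)$.

Given $(\mathcal S,V)$, the vectors $\boldsymbol b_{d,r_d}$ are independent and uniform on the unit spheres of the $V_d$. Applying Lemma 4 in each mode shows that, for fixed nonzero $x\in V$, the average of $\log(|\langle x,\mathcal B_{\boldsymbol r}\rangle|/\|x\|)$ is at least $-\log(2^D\sqrt{r_\pi})$.

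Let $\nu$ be the law of $\mathcal E$ given $(\mathcal R,V)$, reweighted by $\|\mathcal E\|/\lambda$. Jensen's inequality gives

$$\log\Gamma\ge\log\lambda+\int\log\frac{|\langle x,\mathcal B_{\boldsymbol r}\rangle|}{\|x\|}\,\nu(dx).$$

The integrand is nonpositive, so we may average over $\mathcal B_{\boldsymbol r}$ first. We conclude that $E\log\lambda\le\kappa+\log(2^{D+1}\sigma\sqrt{r_\pi})$.

*Lower bounds.* Take $L$ as in (2), with $m=\dim L$ and $a_\pi=\prod_da_d$. Put $t=e^{\kappa s_*/(m-1)}/24$. We show that

$$\operatorname{Risk}(\kappa)\ge t\sigma\sqrt{a_\pi}/2. \tag{B3}$$

Fix $V$ and a subspace $F\subset L\cap V$ of dimension $a_\pi$, with projector $\Pi_F$. If the law of $\mathcal M$ is rotation invariant in $L$, then $x\mapsto x-2\Pi_Fx$ preserves the law of $\mathcal S$ and the residual. Every estimator therefore satisfies

$$E(\|\hat{\mathcal S}-\mathcal S\|\mid\mathcal R)\ge E(\|\Pi_F\mathcal S\|\mid\mathcal R). \tag{B4}$$

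If $t<1$, take $\mathcal M=0$. The right side is $\sigma E\|\Pi_F\mathcal W\|\ge\sigma\sqrt{a_\pi}/2$, which gives (B3).

If $t\ge1$, take $\mathcal M$ uniform on the sphere of radius $t\sigma\sqrt m$ in $L$. By (B2), it has a quantisation $\mathcal M_0\in L$ with at most $(12t)^{m-1}$ values and $\|\mathcal M-\mathcal M_0\|\le\sigma\sqrt m$. The Gaussian maximum entropy bound gives $I(\mathcal M;\mathcal S\mid\mathcal M_0)\le(m/2)\log2$. Thus,

$$I(\mathcal M;\mathcal S)\le(m-1)\log(24t)=\kappa s_* .$$

The noise $\Pi_F\mathcal W$ is centred and independent of $(\mathcal M,\mathcal R)$. The right side of (B4) is therefore at least $E(\|\Pi_F\mathcal M\|\mid\mathcal R)$. By Jensen's inequality and Lemma 4, its expected logarithm is at least $\log(t\sigma\sqrt{a_\pi}/2)$. This holds for every $V$ and proves (B3).

Choosing all $a_d=1$ gives the first lower bound. For the second, take $a_d=\lceil r_d/(1+\kappa)\rceil$. Then $a_\pi\ge r_\pi(1+\kappa)^{-D}$, and $r_d\le p_d/2$ implies

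$$\frac{s_*+1}m\ge\Big(1+\frac1{1+\kappa}\Big)^{-D}\ge1-\frac D{1+\kappa}.$$

Hence $1-s_*/(m-1)\le2\{1-(s_*+1)/m\}\le2D/(1+\kappa)$, so $\kappa s_*/(m-1)\ge\kappa-2D$. Substitute these bounds into (B3). ∎

### B.4 | Proof of Theorem 4

(a) For a random tensor $\xi$, let $C(\xi)$ be the set of $v$ such that the law of $\xi+tv$ converges to that of $\xi$ in total variation as $t\to0$. By the triangle inequality, this is a linear space. If it is the whole space, Gaussian mollifications of the law converge in total variation, so $\xi$ has a density. Every admissible space lies in $C(\mathcal X)$. We prove the conclusion for all Tucker spaces contained in $C(\mathcal X)$.

Fix $d$ and write $\mathcal S_\ell=\mathcal S\times_d\ell^{\mathsf T}$ for $\ell\in\mathbb R^{p_d}$. This tensor has $p_\pi/p_d\ge s_0$ entries, so its law is carried by a Lebesgue null set. Therefore, $C(\mathcal S_\ell)$ is a proper subspace. The relation $v\in C(\mathcal S_\ell)$ is Borel in $(v,\ell)$, because the supremum of the relevant total variation distance over $|t|\le1/k$ is lower semicontinuous.

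Generate $V_d^\perp$ from independent Gaussian vectors $\ell_1,\dots,\ell_{p_d-r_d}$, and generate the other $V_m$ from further independent Gaussian vectors. Then $V_{-d}$ contains a tensor product of independent Gaussian vectors. Such a product almost surely avoids any given proper subspace, since a nonzero polynomial vanishes only on a null set. Hence, almost surely,

$$V_{-d}\not\subset C(\mathcal S_{\ell_j})\quad\text{for every }j. \tag{B5}$$

Condition (B5) is open in $V_{-d}$. Also, each $V_m$ depends continuously on $\Pi$, because its projector is a multiple of a partial trace of $\Pi$. We can therefore choose $\eta>0$ such that (B5) holds with $V'_{-d}$ in place of $V_{-d}$, for every $d$, whenever $\|\Pi'-\Pi\|<\eta$.

Suppose such a $V'$ lies in $C(\mathcal X)$ and $V_d'\ne V_d$. Some $\ell_j$ is not orthogonal to $V_d'$. Contraction with $\ell_j$ maps $V'$ onto $V'_{-d}$ and maps $\mathcal X$ to $\mathcal S_{\ell_j}$. It cannot increase total variation, so $V'_{-d}\subset C(\mathcal S_{\ell_j})$. This contradicts the choice of $\eta$.

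(b) Use the noisy slice $\mathcal S=\boldsymbol e\otimes\mathcal Z$. For almost every $V$, we have $\boldsymbol e\notin V_1$. Write $\mathcal P=\sum_{j=1}^{r_1}\boldsymbol u_j\otimes\mathcal Z_j$, where the $\boldsymbol u_j$ form an orthogonal basis of $V_1$ with lengths $\beta\sqrt{p_\pi}$, and the $\mathcal Z_j$ are independent standard Gaussians on $V_{-1}$. Let $\mathcal Z_0$ be the projection of $\mathcal Z$ onto $V_{-1}$. Set

$$\boldsymbol u'=\boldsymbol u_1\cos\theta+\boldsymbol e\sin\theta,\qquad\boldsymbol e'=\boldsymbol e\cos\theta-\boldsymbol u_1\sin\theta,$$

$$\mathcal Z_1'=\mathcal Z_1\cos\theta+\mathcal Z_0\sin\theta,\qquad\mathcal Z_0'=\mathcal Z_0\cos\theta-\mathcal Z_1\sin\theta.$$

Then

$$\mathcal X=\Big(\boldsymbol u'\otimes\mathcal Z_1'+\sum_{j\ge2}\boldsymbol u_j\otimes\mathcal Z_j\Big)+\Big(\boldsymbol e'\otimes\mathcal Z_0'+\boldsymbol e\otimes(\mathcal Z-\mathcal Z_0)\Big).$$

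The two summands are independent Gaussians. The second has dimension $s_0$. The first has a density on $\operatorname{span}(\boldsymbol u',\boldsymbol u_2,\dots,\boldsymbol u_{r_1})\otimes V_{-1}$. For small $\theta\ne0$, this Tucker space differs from $V$, and it tends to $V$ as $\theta\to0$. ∎

### B.5 | Proof of Theorem 5

Fix $V$ for which Theorem 1(a) and the argument in Section B.4 apply, and let $\beta\ge1$. Shifting one entry of $\mathcal G$ by $t$ changes its density by at most $|t|/\beta$ in $L^1$. Shifting $\mathcal P$ by $v\in V$ therefore changes its density on $V$ by at most $\sqrt{r_\pi/p_\pi}\,\|v\|/\beta\le\|v\|$. Convolution preserves this bound, so it holds for $f_n=E\hat f$.

On the ball of radius $\log n$, the pointwise variance bound gives $E\int|\hat f-f_n|=O\{(\log n)^{2p_\pi}/\sqrt n\}$. Outside this ball, Chebyshev's inequality gives $O\{(\log n)^{-2}\}$. Thus, with probability tending to one, $\|\hat f-f_n\|_{L^1}\le\delta_n/2$. On this event, $V$ is retained, and every retained $V'$ satisfies

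$$\|f_n(\cdot+v)-f_n\|_{L^1}\le\|v\|+2\delta_n\quad\text{for all }v\in V'. \tag{B6}$$

The laws with densities $f_n$ converge weakly to the law of $\mathcal X$. By lower semicontinuity of total variation, every limit as $n\to\infty$ of spaces satisfying (B6) lies in $C(\mathcal X)$. Compactness and Section B.4 now show that, for any $\epsilon>0$ and all large $n$, no such space has $\epsilon\le\|\Pi'-\Pi\|\le\eta/2$.

The mode-$d$ matrix in the PCA step converges almost surely to the sum of two terms. One is a positive constant times $\beta^2$ times the projector onto $V_d$, and the other does not depend on $\beta$. By continuity of isolated eigenspaces, $\limsup_n\|\tilde\Pi-\Pi\|<\eta/4$ once $\beta$ is large. Whenever $V$ is retained, $\|\hat\Pi-\Pi\|\le2\|\tilde\Pi-\Pi\|$. Hence $\hat\Pi\to\Pi$ in probability.

Fix $b$ and condition on $\mathcal X_0$. The weights are bounded and continuous in the projector, which ranges over a compact set. The uniform law of large numbers gives

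$$\hat{\mathcal S}_0\to\frac{E(w\mathcal X)}{Ew}\quad\text{in probability},\qquad w=(1-\|\mathcal R-\mathcal R_0\|/b)_+,$$

where expectations are over a fresh observation. The denominator is positive for almost every $\mathcal R_0$. Since $\mathcal P$ is centred and independent of $\mathcal S$, Theorem 1(a) gives $E(w\mathcal X)=E\{w\psi(\mathcal R)\}$.

Finally, $w=b^{-1}\int_0^b1\{\|\mathcal R-\mathcal R_0\|\le t\}\,dt$. The limit is thus a weighted mean of averages of $\psi$ over balls around $\mathcal R_0$ of radius at most $b$. For any finite Borel measure on a Euclidean space, the averages of an integrable function over shrinking balls converge almost everywhere to its value (Mattila, 1995, Chapter 2). As $b\to0$, the limit therefore tends to $\psi(\mathcal R_0)=\mathcal S_0$ almost surely. ∎
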